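# A Short Proof of the LP-based Construction of DC Decompositions over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

To minimize a polynomial with the convex-concave procedure, one must first write it as a difference of convex functions. Murti, Kashyap and Bhattacharyya (2024) showed that, over a polytope, a linear program of sufficiently high degree always finds such a decomposition. Their proof rests on Handelman's Positivstellensatz. We give a short, self-contained proof that uses no Positivstellensatz: one multinomial expansion yields a feasible point, at the lowest possible degree. The same point is feasible for their semidefinite program, and for a second linear program whose feasibility they left unproved. We also correct their companion theorem on undominated decompositions.

## 1 INTRODUCTION

MAP inference in a continuous Markov random field with polynomial potentials amounts to minimizing a polynomial $f$, often over a polytope $\Gamma$. The convex-concave procedure (Yuille and Rangarajan, 2003) is effective for such problems (Wang et al., 2014). It needs a *local DC decomposition (dcd)* of $f$, that is, a function $h$ such that $h$ and $f+h$ are convex on $\Gamma$.

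Murti, Kashyap and Bhattacharyya (2024), hereafter MKB, search for $h$ with a linear program called DD-Local. Their main result, Theorem 8, states that this program is feasible at some degree and produces a local dcd. To prove it, they construct a dcd with diagonally dominant Hessians and certify the resulting inequalities by Handelman's theorem.

Handelman's theorem certifies every positive polynomial, however small its minimum. That is more than the problem requires, because we are free to add a large multiple of $\|x\|^2$ to $h$. This observation leads to the following results.

1. Theorem 1 proves MKB's Theorem 8 from one elementary lemma. It also replaces their unspecified certificate degree by $\deg f-2$, which is optimal.

2. Corollary 1 shows that the same feasible point proves their Theorem 6 (SDP-Local) and the feasibility of the program in their Appendix C.2.

3. Proposition 1 shows that their Theorem 5, on undominated dcds, is false as stated. Theorem 2 is a corrected version. The main result does not depend on this part.

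## 2 NOTATION

Let $\mathbb{R}[x]_m$ be the space of real polynomials of degree at most $m$ in $x=(x_1,\dots,x_n)$, and let $H_f$ be the Hessian of $f$. A symmetric matrix $M$ is *diagonally dominant (dd)* if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. It is *strictly dd* if all these inequalities are strict. We write $\|M\|_\infty=\max_i\sum_j|M_{ij}|$.

Throughout,
$$\Gamma=\{x\in\mathbb{R}^n:\ \lambda_k(x)=a_k^\top x+b_k\ge 0,\ k=1,\dots,K\}$$
is nonempty and bounded. For $\alpha\in\mathbb{Z}_{\ge0}^K$, put $\Lambda^\alpha=\lambda_1^{\alpha_1}\cdots\lambda_K^{\alpha_K}$ and $|\alpha|=\sum_k\alpha_k$.

## 3 BACKGROUND

This section recalls the certificates used by MKB and the program built from them. Earlier work is discussed in Appendix A.

### 3.1 Certificates over Polytopes

The *Handelman cone* of degree $m$ is
$$\mathcal{C}_m=\Big\{\sum_{|\alpha|\le m}c_\alpha\Lambda^\alpha:\ c_\alpha\ge0\Big\}.$$
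Its elements are nonnegative on $\Gamma$.

**Definition 1.** *A symmetric polynomial matrix $F$ is $m$-certified if there are $Q_{ij}\in\mathbb{R}[x]_m$, for $i\neq j$, such that all the polynomials*
$$F_{ii}-\sum_{j\ne i}Q_{ij},\qquad Q_{ij}+F_{ij},\qquad Q_{ij}-F_{ij}\tag{1}$$
*belong to $\mathcal{C}_m$.*

Written in monomial coordinates, these are conditions (14)–(16) of MKB.

### 3.2 The DD-Local Program

Given $f$, a degree bound $d'$ for $h$, and a certificate degree $m$, DD-Local is
$$\begin{aligned}\min_{\rho\in\mathbb{R},\ h\in\mathbb{R}[x]_{d'}}\quad&\rho\\ \text{s.t.}\quad&\rho-\operatorname{Tr}H_h\in\mathcal{C}_m,\\ &H_h\text{ and }H_{f+h}\text{ are }m\text{-certified}.\end{aligned}\tag{LP}$$
This is a linear program in $\rho$ and the coefficients of $h$, of the $Q_{ij}$, and of the elements of $\mathcal{C}_m$.

MKB take $m=d'$. Their Theorem 8 asserts that, for some $d'\ge\deg f$, the program is feasible and its $h$ is a dcd of $f$ on $\Gamma$.

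## 4 LP-BASED CONSTRUCTION OF DC DECOMPOSITIONS

We first expand the constant $1$ in the products $\Lambda^\alpha$, and then use this expansion to write down a feasible point of (LP). Complete proofs appear in Appendix B.

### 4.1 A Partition of Unity

**Lemma 1.** *For every $m\ge0$, the products $\Lambda^\alpha$ with $|\alpha|\le m$ span $\mathbb{R}[x]_m$. Moreover, there are weights $w_\alpha$, all strictly positive, such that*
$$\sum_{|\alpha|\le m}w_\alpha\Lambda^\alpha=1.\tag{2}$$

*Proof Sketch.* As $\Gamma$ is bounded, some positive combination of $1,\lambda_1,\dots,\lambda_K$ equals $1$. Raise it to the power $m$. □

### 4.2 Feasibility of DD-Local

**Theorem 1 (DD-Local).** *Let $f$ have degree $d$. For every $d'\ge2$ and every $m\ge\max\{d-2,0\}$, the program* (LP) *is feasible and attains its minimum. Every feasible $h$ is a local dcd of $f$.*

*Proof Sketch.* Write $H_f=\sum_\alpha B_\alpha\Lambda^\alpha$ and take $h=\frac t2\|x\|^2$. By (2),
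$$H_h=\sum_{|\alpha|\le m}(tw_\alpha I)\Lambda^\alpha,\qquad H_{f+h}=\sum_{|\alpha|\le m}(tw_\alpha I+B_\alpha)\Lambda^\alpha.\tag{3}$$
For large $t$, each of the finitely many coefficient matrices is dd. Conditions (1) then hold coefficient by coefficient. □

**Remark:** The choice $m=d'=\max\{d,2\}$ gives MKB's Theorem 8. For $d\ge2$, no certificate degree below $d-2$ is possible. Indeed, feasibility forces the entries of $H_f=H_{f+h}-H_h$ to lie in $\mathbb{R}[x]_m$.

### 4.3 Programs with Matrix Coefficients

MKB consider two more programs with the same objective and trace bound. Both replace the last line of (LP) by
$$H_h=\sum_{|\alpha|\le m}M_\alpha\Lambda^\alpha,\qquad H_{f+h}=\sum_{|\alpha|\le m}N_\alpha\Lambda^\alpha.\tag{4}$$
SDP-Local (their Theorem 6) requires $M_\alpha$ and $N_\alpha$ to be positive semidefinite, or positive definite in its appendix version. The program in their Appendix C.2 requires them to be dd, and is given without a feasibility guarantee.

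**Corollary 1.** *Under the hypotheses of Theorem 1, both programs are feasible, and every feasible $h$ is a local dcd of $f$.*

### 4.4 Comparison with the Earlier Proof

MKB begin with the existence of a polynomial dcd and modify it to make both Hessians dd (their Lemma 3). They then pass from pointwise dominance to certificates (their Theorem 7 and Corollary 3), and certify the trace bound (their Corollary 1). Both certification steps invoke Handelman's theorem. Even the short proof of that theorem by Averkov (2012) uses Pólya's theorem, Farkas' lemma and a penalty argument.

In the present proof, dominance is imposed directly on finitely many constant matrices. No pointwise inequality has to be converted into a certificate, and the trace constraint is met by the zero polynomial.

## 5 UNDOMINATED DC DECOMPOSITIONS

In this section, $\Gamma$ has nonempty interior. MKB motivate the objective of (LP) by the problem
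$$\min_h\ \max_{x\in\Gamma}\operatorname{Tr}H_h(x)\quad\text{s.t.}\quad H_h\succeq0,\ H_{f+h}\succeq0\ \text{ on }\Gamma.\tag{5}$$
Their Theorem 5 states that, over polynomials $h$, a solution exists and is undominated.

**Definition 2.** *A local dcd $\tilde h$ of $f$ dominates a local dcd $h$ if $h-\tilde h$ is convex on $\Gamma$ and not affine.*

We exclude affine differences, as Ahmadi and Hall (2018) do, since otherwise $h+1$ would always dominate $h$. Even with this convention, the statement needs two corrections.

**Proposition 1.** *Let $\Gamma=[-1,1]$.*

*(a) For $f=x^3$, every polynomial local dcd is dominated by another.*

*(b) For $f=x^4-6x^2$, the polynomial $6x^2-\frac12x^4$ solves (5) and is dominated by $6x^2-x^4$.*

By (a), the degrees of $h$ and its competitors must be bounded. By (b), even then a minimizer can be dominated. The following statement is true.

**Theorem 2.** *For every polynomial $f$ and every $d'\ge2$, problem (5) over $\mathbb{R}[x]_{d'}$ has a minimizer that no local dcd in $\mathbb{R}[x]_{d'}$ dominates.*

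*Proof Sketch.* The minimizers without affine terms form a nonempty compact set. Choose one that minimizes $\int_\Gamma\operatorname{Tr}H_h$. □

## 6 CONCLUSIONS

DD-Local and SDP-Local are feasible because the products $\Lambda^\alpha$ span the polynomials and have a strictly positive combination equal to $1$. In particular, no search over degrees is needed to find a feasible program. The quadratic used in the proof only witnesses feasibility, and solving (LP) may give a much better dcd. We have not studied how the optimal value improves as $m$ grows.

# APPENDIX

Appendix A credits the sources of the ideas used. Appendix B contains the proofs.

## A RELATED WORK

### A.1 Difference of Convex Decompositions

Convexifying a function by adding a large quadratic is classical. The αBB method chooses the quadratic by diagonal dominance (Adjiman et al., 1998), and Pirani (2026) gives a recent study of quadratic decompositions. Those works concern convexity itself, whereas (LP) asks for an algebraic certificate.

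Ahmadi and Hall (2018) prove that global polynomial dcds can be found by linear programming, by exhibiting an interior point of a cone of certified convex polynomials. Our proof follows the same principle, with $\|x\|^2$ playing that role over a polytope. They also obtain undominated global dcds by minimizing an integral of the trace, extending Bomze and Locatelli (2004). Theorem 2 adapts their argument to select among the minimizers of (5).

### A.2 Handelman Representations

Handelman (1988) proved that a polynomial positive on a full-dimensional polytope lies in some $\mathcal{C}_m$. Lê and Du (2016) gave the matrix version that MKB use for SDP-Local.

The ingredients of Lemma 1 are known. Scaling the $\lambda_k$ to sum to one appears in Handelman (1988) and Powers and Reznick (2001), and (2) is the analogue of the Bernstein partition of unity. The positive relation among the $a_k$ is a case of Stiemke's (1915) theorem. We derive it by the familiar device of minimizing a sum of exponentials (compare Borwein and Lewis, 2000, Section 2.2).

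It is also classical that every polynomial enters some $\mathcal{C}_m$ after a large constant is added. This follows, for example, from Farkas' lemma and the product identity (1) in Averkov (2012). The closest statement with a degree bound that we know is Theorem 4 of De Loera et al. (2016). For a polynomial of degree $D$, they add a large multiple of $(\sum_k\lambda_k)^D$ and apply a quantitative Pólya theorem, obtaining $m=D(D-1)+1$. We use the same kind of shift but compare coefficients directly, which gives $m=D$.

Our contribution is to show that this elementary shift, applied to matrix coefficients, proves MKB's main theorem in full.

## B PROOFS OF MAIN RESULTS

### Proof of Lemma 1

The set $\Gamma$ is nonempty and contains no ray. Hence
$$\min_k a_k^\top v<0\quad\text{for every }v\ne0.\tag{6}$$
In particular, the $a_k$ span $\mathbb{R}^n$, so each $x_i$ is a linear combination of $1,\lambda_1,\dots,\lambda_K$. Multiplying these expressions shows that the $\Lambda^\alpha$ with $|\alpha|\le m$ span $\mathbb{R}[x]_m$.

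By (6) and compactness of the unit sphere, there is $\delta>0$ such that
$$\Phi(x):=\sum_k e^{-a_k^\top x}\ge e^{\delta\|x\|}\quad\text{for all }x\in\mathbb{R}^n.$$
So $\Phi$ has a minimizer $z$. With $\mu_k=e^{-a_k^\top z}>0$, the equation $\nabla\Phi(z)=0$ reads $\sum_k\mu_ka_k=0$.

Thus $1+\sum_k\mu_k\lambda_k$ is a constant $s$. Evaluating at a point of $\Gamma$ gives $s\ge1$. Expanding
$$1=s^{-m}(1+\mu_1\lambda_1+\dots+\mu_K\lambda_K)^m$$
gives (2), with a positive coefficient for every $|\alpha|\le m$. □

### Proof of Theorem 1

**Step 1: The program is feasible.** The entries of $H_f$ lie in $\mathbb{R}[x]_m$. By Lemma 1, $H_f=\sum_{|\alpha|\le m}B_\alpha\Lambda^\alpha$ for some symmetric matrices $B_\alpha$. Choose
$$t>\max_\alpha\frac{\|B_\alpha\|_\infty}{w_\alpha},\qquad h=\frac t2\|x\|^2,\qquad\rho=nt.$$
Then $\rho-\operatorname{Tr}H_h=0\in\mathcal{C}_m$. Since $H_h=tI$, identity (2) gives the expansions (3). By the choice of $t$, their coefficients $tw_\alpha I$ and $tw_\alpha I+B_\alpha$ are strictly dd.

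It remains to check that any $F=\sum_{|\alpha|\le m}M_\alpha\Lambda^\alpha$ with dd coefficients is $m$-certified. Take $Q_{ij}=\sum_\alpha|M_{\alpha,ij}|\Lambda^\alpha$. The polynomials in (1) are then combinations of the $\Lambda^\alpha$ with coefficients
$$M_{\alpha,ii}-\sum_{j\ne i}|M_{\alpha,ij}|\qquad\text{and}\qquad|M_{\alpha,ij}|\pm M_{\alpha,ij},$$
all of which are nonnegative.

**Step 2: Feasible points are dcds.** Let $(\rho,h)$ be any feasible point, and let $F$ be $H_h$ or $H_{f+h}$. At each point of $\Gamma$, conditions (1) give
$$F_{ii}\ge\sum_{j\ne i}Q_{ij}\ge\sum_{j\ne i}|F_{ij}|.$$
Using $2|y_iy_j|\le y_i^2+y_j^2$, we obtain, for every $y\in\mathbb{R}^n$,
$$y^\top Fy\ \ge\ \sum_i\Big(F_{ii}-\sum_{j\ne i}|F_{ij}|\Big)y_i^2\ \ge\ 0.\tag{7}$$
Hence $h$ and $f+h$ are convex on $\Gamma$.

Finally, $\rho\ge\operatorname{Tr}H_h\ge0$ on $\Gamma$. So (LP) is a feasible linear program that is bounded below, and it attains its minimum. □

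### Proof of Corollary 1

Take $(\rho,h)$ from Step 1 above. The expansions (3) have the form (4) with strictly dd coefficients. These are positive definite by the first inequality in (7), so both programs are feasible.

At any feasible point of either program, the coefficients in (4) are positive semidefinite. Since $\Lambda^\alpha\ge0$ on $\Gamma$, both Hessians are positive semidefinite there. □

### Proof of Proposition 1

(a) Let $h$ be a polynomial local dcd, and put $p=h''$ and $q=p+6x$. Both are nonnegative on $\Gamma$. Neither is the zero polynomial, because $6x$ changes sign on $\Gamma$.

For $\varepsilon>0$, choose a polynomial $u$ with $u''=\varepsilon p^2q^2$. It is convex on $\mathbb{R}$ and not affine. For small $\varepsilon$, both
$$(h-u)''=p\,(1-\varepsilon pq^2)\qquad\text{and}\qquad(f+h-u)''=q\,(1-\varepsilon p^2q)$$
are nonnegative on $\Gamma$. Thus $h-u$ is a local dcd that dominates $h$.

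(b) Every feasible $h$ has $h''(0)\ge-f''(0)=12$. For $s\in[0,1]$, let $h_s=6x^2-sx^4$. Then $h_s''=12(1-sx^2)$ lies in $[0,12]$ on $\Gamma$, and $f+h_s=(1-s)x^4$ is convex. So every $h_s$ solves (5). The difference $h_{1/2}-h_1=\frac12x^4$ is convex and not affine. □

### Proof of Theorem 2

Affine terms affect neither (5) nor domination. We therefore work in the space $V\subset\mathbb{R}[x]_{d'}$ of polynomials without constant or linear terms. Since $\Gamma$ is the closure of its interior, a polynomial is convex on $\Gamma$ exactly when its Hessian is positive semidefinite there. So the feasible points of (5) are precisely the local dcds.

**Step 1: Minimizers exist.** Let $\|\cdot\|_*$ be the nuclear norm. A polynomial vanishing on $\Gamma$ is zero, so $h\mapsto\max_{x\in\Gamma}\|H_h(x)\|_*$ is a norm on $V$. The feasible set is closed, and it is nonempty by Theorem 1. On this set, the objective of (5) equals the norm just defined. As $V$ is finite-dimensional, the minimizers form a nonempty compact set $S$.

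**Step 2: One of them is undominated.** Let $h^*$ minimize the linear functional $J(h)=\int_\Gamma\operatorname{Tr}H_h(x)\,dx$ over $S$. Suppose that $h\in V$ is a local dcd and that $u=h^*-h$ is convex on $\Gamma$.

Then $\operatorname{Tr}H_h\le\operatorname{Tr}H_{h^*}$ on $\Gamma$, so $h\in S$. The choice of $h^*$ now gives $J(u)\le0$. Since $H_u\succeq0$ on $\Gamma$, its trace must vanish there, and hence so does $H_u$. Therefore $u=0$, and $h$ does not dominate $h^*$. □
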